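# Guarantees on the Realized Spread in Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive influence maximization (IM), $k$ seeds are chosen in $r$ batches of size $b$, and the cascade of each batch is observed before the next is chosen. Huang et al. proved a worst-case ratio of $1-\mathrm e^{\rho_b(\varepsilon-1)}$, where $\rho_b=1-(1-1/b)^b$. It holds with high probability over the coins of the algorithm, but it still averages over cascades. We ask what can be guaranteed for the one cascade that actually occurs.

We work in the independent cascade model with full-adoption feedback. Suppose that some policy with $r$ batches reaches a given target of $t$ nodes with probability at least $1-\delta$. We give a policy with the same budget that reaches more than $ct$ nodes except with probability $O((\delta/\varepsilon)^\beta)$, simultaneously for all $c,\beta\in(0,1)$ with
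$$(1-c)(1-\beta)\ge \mathrm e^{\rho_b(\varepsilon-1)}.$$
Its running time is a polynomial times $\delta^{-1/r}$. For fixed $c<1$, a budget larger by a factor $O(\ln\ln(1/\delta))$ gives failure probability $O(\delta)$, whereas the bound from expected truncated spread needs a factor $\ln(1/\delta)$. For $b=1$, both endpoints of the curve and the factor $\ln\ln(1/\delta)$ are optimal, up to $\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not prove that the interior of the curve is optimal.

## 1 Introduction

An advertiser who hands out product samples in a social network hopes that the recipients will start a large cascade of adoptions. Influence maximization [1] asks how to choose these $k$ *seeds*. In the adaptive version [2], the advertiser hands them out in batches and sees whom each batch has influenced before continuing.

Huang et al. [3] gave an efficient framework for this problem, AdaptGreedy. A run of it has two sources of randomness: the coins $\omega$ used for sampling, and the realization $\Phi$ that determines the cascade. They prove an *expected* guarantee, which averages over both. They also prove a *worst-case* guarantee, which holds with probability $1-\delta$ over $\omega$ and averages over $\Phi$.

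A campaign is usually run once, however, and its owner is exposed to $\Phi$ as much as to $\omega$. This suggests the following question.

> If some policy reaches $t$ nodes with probability $1-\delta$, can an efficient policy reach a constant fraction of $t$ with high probability over both $\omega$ and $\Phi$?

The existing greedy rules cannot. On some graphs, $k$ fixed seeds reach $t$ nodes surely, yet AdaptGreedy with exact spread values almost always reaches a negligible fraction of $t$. Truncating the spread at $t$, as in adaptive seed minimization [4], still leaves a constant failure probability (Proposition 1).

**Contribution.** We answer the question affirmatively, with three results.

First, we give a greedy rule for adaptive maximization problems whose marginal gains decrease in the stochastic order. In each round, the rule fixes a quota proportional to the distance still separating it from the target. It then picks an item that meets this quota at as high a level of risk aversion as possible. With an $\alpha$-approximate selection step, it exceeds $ct$ except with probability $O((\delta/\varepsilon)^\beta)$ whenever $(1-c)(1-\beta)\ge\mathrm e^{-\alpha}$ (Theorem 1). The proof uses a supermartingale in which the conditional failure probability of the optimal policy is raised to a random exponent.

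Second, we implement the rule for the independent cascade model with $\alpha=\rho_b(1-\varepsilon)$ (Theorem 3). The ratio of [3] appears at both ends of the resulting curve, once as a fraction of the target and once as an exponent of the failure probability. For example, with $b=1$ the policy reaches half of the target except with probability $O(\delta^{1/4})$. For $b=1$ its time is $\tilde O(\delta^{-1/k}k(m+n)/\varepsilon^2)$ on a graph with $n$ nodes and $m$ edges. This matches the bound of [3] up to logarithmic factors once $k\ge\ln(1/\delta)$. With $O(\ln\ln(1/\delta))$ times as many batches, the policy reaches any fixed fraction $c<1$ of the target except with probability $O(\delta)$ (Corollary 1).

Third, we show that no polynomial-time policy with $Kk$ seeds can guarantee $c>1-\mathrm e^{-K}$, or guarantee $\beta>1-\mathrm e^{-K}$ for any constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4). For $b=1$ this matches both endpoints of our curve and the factor $\ln\ln(1/\delta)$.

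## 2 Preliminaries

### 2.1 IM and Realization

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges, and a probability on each edge. In the *independent cascade (IC)* model, a random realization $\Phi$ declares each edge live independently with its probability. A seed set $S$ activates the nodes reachable from it along live edges. Their number, including $S$, is the spread $I_G(S)$.

### 2.2 Adaptive IM with a Target

A policy selects batches of at most $b$ nodes. After each batch it sees the activated nodes and the status of their out-edges (*full-adoption feedback*). The residual graph $G_i$ is induced by the nodes that are inactive before batch $i$. Given the observations, the edges of $G_i$ remain independent with their original probabilities. We write $I(\pi)$ for the final number of active nodes under a policy $\pi$.

Let $k=rb\le n$, and fix an integer target $t\in[1,n]$. Our benchmark is
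$$\delta^*=\min\{\Pr[I(\pi)<t]:\ \pi\text{ uses } r\text{ batches}\}.$$
The algorithm does not know $\delta^*$. It receives parameters $\varepsilon,\delta\in(0,1)$, and its guarantee is stated in terms of $\bar\delta=\max\{\delta,\delta^*\}$. It may use $r'$ batches, and $r'=r$ is the case of equal budgets. Throughout, $L=\lceil\ln(1/\delta)\rceil$, and $\tilde O$ hides factors polylogarithmic in $n$, $r'$ and $1/\delta$. Arithmetic operations and Bernoulli or geometric draws take unit time.

### 2.3 Existing Solutions

The guarantees of [3] concern $\mathbb E_\Phi[I(\pi)]$. They imply no lower-tail bound, because the mean may come from rare, very large cascades.

A tail bound does follow from the truncated spread $\min\{I,t\}$ used in [4]. Let $b=1$ and $\delta^*\le\delta$. By [2], exact greedy selection of $Kk$ seeds for this objective gives $\mathbb E[\min\{I,t\}]\ge(1-\mathrm e^{-K})(1-\delta)t$. Markov's inequality for the shortfall then gives
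$$\Pr[I\le ct]\le\frac{\delta+\mathrm e^{-K}}{1-c}.\tag{1}$$
For $K=1$ this does not tend to zero with $\delta$. It becomes $O(\delta)$ only when $K$ is about $\ln(1/\delta)$.

## 3 Our Solution

We first treat a general adaptive maximization problem, and return to IM in Section 3.4.

### 3.1 Notations and Definitions

There are finitely many items and states, and a random realization $\Phi$ assigns a state to each item. Selecting an item reveals its state. A *partial realization* $\psi$ is a set of item–state pairs, and $\Phi\sim\psi$ means that $\Phi$ agrees with them. We consider only partial realizations of positive probability.

The utility $f(\psi)$ satisfies $f(\emptyset)=0$, and $f(\psi)\le f(\psi')$ whenever $\psi\subseteq\psi'$. We write $f(\pi)$ for the random final utility of a policy $\pi$. The *gain* of an item $x$ at $\psi$ is the random variable
$$X(x\mid\psi)=f\big(\psi\cup\{(x,\Phi(x))\}\big)-f(\psi),\qquad\text{conditioned on }\Phi\sim\psi .$$

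**Definition 1 (Stochastically Diminishing).** The utility $f$ is *stochastically diminishing* if $X(x\mid\psi')$ is stochastically dominated by $X(x\mid\psi)$ for every item $x$ and all $\psi\subseteq\psi'$.

Adaptive submodularity [2] compares only the means of these gains. The stronger condition holds for IM (Section 3.4). It also holds when states are independent and $f$ is a monotone submodular function of item–state pairs, as in [5]. In that case an unselected item has the same state distribution under $\psi$ and $\psi'$, and each state contributes no more at $\psi'$ than at $\psi$.

As before, $\delta^*$ is the minimum of $\Pr[f(\pi)<t]$ over policies selecting $r$ items. A randomized policy is a mixture of deterministic ones, so a deterministic policy $\pi^*$ attains this minimum.

### 3.2 Cautious Greedy Policy

A natural attempt is to minimize $\mathbb E[\mathrm e^{-\lambda f(\pi)}]$ for one fixed $\lambda$. The benchmark only ensures that the minimum is at most $\delta^*+\mathrm e^{-\lambda t}$. Markov's inequality then bounds $\Pr[f(\pi)\le ct]$ by $\delta^*\mathrm e^{\lambda ct}+\mathrm e^{-\lambda(1-c)t}$, which is at least $(\delta^*)^{1-c}$ for every $\lambda$. This argument therefore cannot bring $c$ and $\beta$ close to 1 together. We instead choose the risk aversion anew in each round.

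Call $T=t-f(\psi)$ the *deficit* at $\psi$, and suppose that $T>0$. For $p>0$, an item $x$ is *$(p,a)$-safe* at $\psi$ if
$$\mathbb E\exp\!\Big(p\Big(a-\frac{X(x\mid\psi)}{T}\Big)\Big)\le1.\tag{2}$$
Equivalently, an agent with exponential utility and risk aversion $p/T$ weakly prefers the gain of $x$ to the sure quota $aT$. By Jensen's inequality, a $(p,a)$-safe item is also $(p',a)$-safe for every $p'\in(0,p]$. The largest safe level $p$ is a classical quantity: it is the adjustment coefficient of ruin theory, and the reciprocal of the Aumann–Serrano riskiness [6] of $X/T-a$.

**Definition 2 (Cautious Item).** Let $0<\alpha\le1-\varepsilon/2$. An item $x$ is *$\alpha$-cautious* at $\psi$ if the following holds for every integer $p\in[1,L]$: whenever some item is $(p,(1-\varepsilon/2)/r)$-safe at $\psi$, the item $x$ is $(p,\alpha/r)$-safe at $\psi$.

Such an item always exists. Take a witness for the largest $p$ that has one, or any item if there is no such $p$.

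### 3.3 Approximation Guarantees

**Theorem 1.** *Let $f$ be stochastically diminishing. Let $\pi$ be a randomized policy with $r'$ rounds. Suppose that in every round with positive deficit, conditionally on the past, $\pi$ selects an $\alpha$-cautious item with probability at least $1-\delta/r'$. Then for all $c\in[0,1)$ and $\beta\in(0,1)$ with*
$$(1-c)(1-\beta)\ge\mathrm e^{-\alpha r'/r},\tag{3}$$
*we have*
$$\Pr_{\omega,\Phi}[f(\pi)\le ct]\le 9\,(6\bar\delta/\varepsilon)^{\beta}.$$

The policy depends on neither $c$ nor $\beta$. The proof needs two lemmas. The first provides a safe item whenever the observations leave $\pi^*$ likely to succeed.

**Lemma 1.** *Let $\psi$ have deficit $T>0$, and let $q=\Pr[f(\pi^*)<t\mid\Phi\sim\psi]$. For every $p>0$, some item $x$ satisfies*
$$\mathbb E\,\mathrm e^{-pX(x\mid\psi)/T}\le(q+\mathrm e^{-p})^{1/r}.$$

*Proof (Lemma 1).* Put $\lambda=p/T$ and $s=\min_x\mathbb E\,\mathrm e^{-\lambda X(x\mid\psi)}$. Condition on $\Phi\sim\psi$, and run $\pi^*$ on $\Phi$ from the beginning. Let $\chi_j$ be the union of $\psi$ and the first $j$ observations of $\pi^*$.

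Given these observations, the next item $x$ is determined, and $\Phi$ has its prior distribution conditioned on $\Phi\sim\chi_j$. So $f(\chi_{j+1})-f(\chi_j)$ is distributed as $X(x\mid\chi_j)$. By Definition 1, the conditional mean of $\mathrm e^{-\lambda(f(\chi_{j+1})-f(\chi_j))}$ is at least $s$. Iterating gives
$$\mathbb E\,\mathrm e^{-\lambda(f(\chi_r)-f(\psi))}\ge s^r.$$
When $f(\pi^*)\ge t$, monotonicity gives $f(\chi_r)-f(\psi)\ge T$. Otherwise this difference is still nonnegative. The left side is thus at most $\mathrm e^{-p}+q$. ∎

The second lemma bounds a power whose base and exponent change together.

**Lemma 2.** *Let $D,D'>0$, $\kappa\in(0,1)$ and $\kappa'\in(0,1]$. Put $\ell=-\ln D$, and suppose that $(1-\kappa)\ell\ge2$. Then*
$$\frac{(D')^{1-\kappa'}}{D^{1-\kappa}}\le(1-\kappa)\frac{D'}{D}+\kappa\Big(\frac{\kappa'}{\kappa}\Big)^{\ell}.$$

*Proof (Lemma 2).* Let $u=\ln(D'/D)$. For $z\in(0,1]$, define
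$$H(z)=z\ln\frac z\kappa-z+\kappa\ge0,\qquad J(z)=z\ln\frac z\kappa+(1-z)\ln\frac{1-z}{1-\kappa},$$
with $0\ln0=0$. The logarithm of the left side is $(1-\kappa')u+\ell(\kappa'-\kappa)$. By concavity of the logarithm with weights $1-\kappa'$ and $\kappa'$, the logarithm of the right side is at least
$$(1-\kappa')u+\kappa'\ell\ln(\kappa'/\kappa)-J(\kappa').$$
So it suffices to prove $\ell H(\kappa')\ge J(\kappa')$. Since $\ell\ge2/(1-\kappa)$, it is enough to show that $g=\frac{2}{1-\kappa}H-J$ is nonnegative.

We have $g(\kappa)=g'(\kappa)=0$ and
$$g''(z)=\frac1z\Big(\frac2{1-\kappa}-\frac1{1-z}\Big).$$
Hence $g$ is convex, and therefore nonnegative, on $(0,(1+\kappa)/2]$. On $[(1+\kappa)/2,1]$ it is concave, so only the endpoint $z=1$ remains. There,
$$g(1)=\frac{1+\kappa}{1-\kappa}\ln\frac1\kappa-2\ge0,$$
because $\ln(1/\kappa)=2\operatorname{artanh}\frac{1-\kappa}{1+\kappa}\ge2\,\frac{1-\kappa}{1+\kappa}$. ∎

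*Proof (Theorem 1).* Let $\mathcal F_i$ be generated by the coins and observations of the first $i$ rounds. Let $X_i$ be the gain in round $i$, and let $T_i$ be the deficit after it, with $T_0=t$. Put $a=\alpha/r$.

*The potential.* Define
$$q_i=\Pr[f(\pi^*)<t\mid\mathcal F_i],\qquad D_i=\frac{\mathrm e}{\varepsilon}(q_i+\delta),$$
where $\pi^*$ is evaluated on the same realization as $\pi$. Then $D_i$ is a positive martingale, and $D_0\le6\bar\delta/\varepsilon$. The coins are independent of $\Phi$, so $q_i$ equals the quantity $q$ of Lemma 1 at the current partial realization.

Set $\kappa_0=1-\beta$. As long as $T_{i-1}>0$, set
$$\kappa_i=\min\{1,\ \kappa_{i-1}\mathrm e^{\,a-X_i/T_{i-1}}\}.$$
Our potential is
$$W_i=D_i^{\,1-\kappa_i}.$$
Let $\tau$ be the first $i\ge0$ at which $W_i>\mathrm e^{-2}$, or $T_i\le0$, or $i=r'$. For $i\le\tau$, let $\widetilde W_i$ equal $W_i$ if the first $i$ selections were all $\alpha$-cautious, and $0$ otherwise. We claim that $\widetilde W_{\min\{i,\tau\}}$ is a supermartingale.

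*One round.* Suppose that $\tau\ge i\ge1$, and put $\ell=-\ln D_{i-1}$. Since $W_{i-1}\le\mathrm e^{-2}$, we have $(1-\kappa_{i-1})\ell\ge2$. In particular, $\kappa_{i-1}<1$ and $\ell\ge2$.

Let $p=\lceil\ell\rceil$. The bound $D_{i-1}\ge\mathrm e\delta$ gives $p\le L$. Moreover,
$$q_{i-1}\le\varepsilon\,\mathrm e^{-\ell-1}\le\varepsilon\,\mathrm e^{-p}.$$
As $p\ge2$, it follows that $q_{i-1}+\mathrm e^{-p}\le\mathrm e^{\varepsilon-p}\le\mathrm e^{-p(1-\varepsilon/2)}$. By Lemma 1, some item is $(p,(1-\varepsilon/2)/r)$-safe. Every $\alpha$-cautious item is therefore $(p,a)$-safe, and hence $(\ell,a)$-safe.

Condition on $\mathcal F_{i-1}$ and on the coins of round $i$. If the selected item is not cautious, then $\widetilde W_i=0$. If it is cautious, then
$$\mathbb E[D_i/D_{i-1}]=1,\qquad\mathbb E[(\kappa_i/\kappa_{i-1})^{\ell}]\le1.$$
The equality holds because the new coins carry no information about $\Phi$, and the inequality follows from (2). Taking expectations in Lemma 2 gives $\mathbb E[W_i]\le W_{i-1}$, which proves the claim.

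Since $\tau$ is bounded, optional stopping and Markov's inequality give
$$\Pr[\widetilde W_\tau>\mathrm e^{-2}]\le\mathrm e^2W_0\le\mathrm e^2(6\bar\delta/\varepsilon)^\beta.\tag{4}$$

*Failure forces a large potential.* Suppose that $f(\pi)\le ct$. Then all deficits are positive, and $T_i=T_{i-1}-X_i\le T_{i-1}\mathrm e^{-X_i/T_{i-1}}$. If $\kappa_i<1$ held for all $i\le r'$, then (3) would give
$$\kappa_{r'}=(1-\beta)\,\mathrm e^{ar'}\prod_{i=1}^{r'}\mathrm e^{-X_i/T_{i-1}}\ge(1-\beta)\,\mathrm e^{ar'}\,\frac{T_{r'}}t\ge(1-\beta)(1-c)\,\mathrm e^{ar'}\ge1,$$
a contradiction. So $\kappa_i=1$, and hence $W_i=1$, for some $i$. It follows that $W_\tau>\mathrm e^{-2}$.

Thus either the event in (4) occurs or some selection was not cautious. The latter has probability at most $\delta\le(6\bar\delta/\varepsilon)^\beta$. The theorem follows because $\mathrm e^2+1<9$. ∎

**Remark.** Huang et al. [3, Section 5] point out that a union bound over rounds does not control a policy with fixed coins on all residual graphs at once. That difficulty does not arise here. Our probability is joint in $\omega$ and $\Phi$, so the union bound concerns only the $r'$ selections that are actually made.

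### 3.4 Solution Framework for Adaptive IM

Take the items to be the sets of at most $b$ nodes. The state of a set is the status of all out-edges of the nodes it reaches, and $f(\psi)$ is the size of the active set $A(\psi)$. Then $X(S\mid\psi)$ is distributed as $I_{G-A(\psi)}(S\setminus A(\psi))$.

If $\psi\subseteq\psi'$, then $A(\psi)\subseteq A(\psi')$. When both residual graphs use the same edge coins, every node reached in $G-A(\psi')$ is also reached in $G-A(\psi)$. Hence $f$ is stochastically diminishing, and Theorem 1 can be applied to the following framework.

> **Algorithm 1: SafeGreedy**
>
> For $i=1,\dots,r'$:
> 1. Let $T$ be $t$ minus the number of active nodes. If $T\le0$, stop.
> 2. Select $S_i=\text{SafeBatch}(G_i,T)$.
> 3. Observe the cascade of $S_i$, and delete its nodes to obtain $G_{i+1}$.

It remains to design SafeBatch so that it returns a cautious batch.

## 4 Instantiation of SafeGreedy

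From now on, $\alpha=\rho_b(1-\varepsilon)$.

### 4.1 Selecting a Cautious Batch

We use reverse reachable (RR) sets [7] with several roots, an idea due to Tang et al. [4]. To draw a *$\lambda$-RR-set* $R$ of a graph $G'$, mark each node independently with probability $1-\mathrm e^{-\lambda}$. Then collect all nodes that reach a marked node in a fresh realization. A set $S$ misses $R$ exactly when its cascade contains no marked node, so
$$Q_{G'}(S):=\Pr[S\cap R=\emptyset]=\mathbb E\,\mathrm e^{-\lambda I_{G'}(S)}.$$
For $\lambda=p/T$, the batch $S$ is therefore $(p,a)$-safe exactly when $-\ln Q_{G_i}(S)\ge pa$.

> **Algorithm 2: SafeBatch$(G_i,T)$**
>
> For $p=1,\dots,L$:
> 1. Set $\gamma=p/r$, $\bar\gamma=\min\{\gamma,1\}$, $\xi=\varepsilon\bar\gamma/(8b)$, and
> $$\theta=\Big\lceil10\,\mathrm e^{\gamma}\,\bar\gamma\,\xi^{-2}\ln\frac{2Lr'(n+1)^b}{\delta}\Big\rceil.$$
> 2. Draw $\theta$ independent $(p/T)$-RR-sets of $G_i$. Let $\hat Q(S)$ be the fraction of them that miss $S$, and let $\hat h(S)=\min\{-\ln\hat Q(S),\gamma\}$.
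> 3. Build $S^{(p)}$ from the empty set in $b$ steps, each adding a node that maximizes $\hat h$. Ties are arbitrary, and a node may be repeated.
> 4. Accept $p$ if $\hat h(S^{(p)})\ge\alpha\gamma+\xi$.
>
> Return $S^{(p)}$ for the largest accepted $p$, or any batch if no $p$ is accepted.

Because $\hat h$ is capped at $\gamma$, the algorithm never needs to estimate a probability below $\mathrm e^{-L/r}$. This is why its cost depends on $\delta^{-1/r}$ rather than on $1/\delta$.

### 4.2 Theoretical Analysis of SafeBatch

**Theorem 2.** *For every residual graph and every $T>0$, SafeBatch returns an $\alpha$-cautious batch with probability at least $1-\delta/r'$. It runs in time $\tilde O(\delta^{-1/r}\,rb^3(m+n)/\varepsilon^2)$. For $b=1$, it can be implemented in time $\tilde O(\delta^{-1/k}(m+n)/\varepsilon^2)$.*

We first need a form of the percolation inequality of van den Berg and Kahn [8]; see [9] for directed graphs. For completeness, we include their induction in our notation.

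**Lemma 3.** *For every graph $G'$ and every $\lambda>0$, the function $-\ln Q_{G'}$ is monotone and submodular, and it vanishes at $\emptyset$.*

*Proof (Lemma 3).* The only nontrivial part is the inequality $Q_{G'}(A)Q_{G'}(B)\le Q_{G'}(A\cap B)Q_{G'}(A\cup B)$. We use induction on the number of nodes. Put $Z=A\cap B$. If $Z=\emptyset$, this is Harris's inequality [10] for two decreasing events in the independent edges and marks.

Otherwise, write $Q'=Q_{G'-Z}$. Let $N$ be the set of nodes outside $Z$ that receive a live edge from $Z$. Its law $\mu$ is a product measure. For every $S\supseteq Z$,
$$Q_{G'}(S)=\mathrm e^{-\lambda|Z|}\sum_N\mu(N)\,Q'\big((S\setminus Z)\cup N\big).\tag{5}$$
Put $A'=A\setminus Z$ and $B'=B\setminus Z$. By induction, and because $Q'$ is decreasing,
$$Q'(A'\cup N)\,Q'(B'\cup N')\le Q'(N\cap N')\,Q'(A'\cup B'\cup N\cup N').$$
Also, $\mu(N)\mu(N')=\mu(N\cap N')\mu(N\cup N')$.

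The four functions theorem [11] states that nonnegative set functions with $g_1(N)g_2(N')\le g_3(N\cap N')g_4(N\cup N')$ for all $N,N'$ satisfy $\sum g_1\sum g_2\le\sum g_3\sum g_4$. Apply it to the summands of (5) for $S=A$, $B$, $Z$ and $A\cup B$. ∎

For each level $p$, put $\lambda=p/T$ and $h(S)=\min\{-\ln Q_{G_i}(S),\gamma\}$. This truncation is again monotone and submodular.

**Lemma 4.** *With probability at least $1-\delta/r'$, we have $|\hat h(S)-h(S)|\le\xi$ at every level $p$ and for every $S$ with $|S|\le b$.*

*Proof (Lemma 4).* Fix $p$ and $S$, and write $Q=Q_{G_i}(S)$ and $\hat Q=\hat Q(S)$. Suppose first that $Q\ge\mathrm e^{-\gamma}$, so that $1-Q\le\bar\gamma$. Since $\xi\le\bar\gamma$, Bernstein's inequality gives
$$\Pr\Big[|\hat Q-Q|>\frac{Q\xi}2\Big]\le2\exp\Big(-\frac{\theta Q\xi^2}{8(1-Q)+4\xi/3}\Big)\le\frac{\delta}{Lr'(n+1)^b}.$$
Outside this event, $|\ln\hat Q-\ln Q|\le\xi$, and truncation does not increase the error.

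If $Q<\mathrm e^{-\gamma}$, then $\hat Q$ is stochastically smaller than it would be for $Q=\mathrm e^{-\gamma}$. So $\hat Q\le\mathrm e^{-\gamma}(1+\xi/2)$, with the same bound on the failure probability. In that case $h(S)=\gamma$ and $\hat h(S)\in[\gamma-\xi,\gamma]$.

A union bound over $L$ levels and at most $(n+1)^b$ sets finishes the proof. ∎

*Proof (Theorem 2).* Assume the event of Lemma 4. If $p$ is accepted, then $h(S^{(p)})\ge\alpha\gamma$, so $S^{(p)}$ is $(p,\alpha/r)$-safe.

Now suppose that some batch is $(p,(1-\varepsilon/2)/r)$-safe. Then $h^*:=\max_{|S|\le b}h(S)\ge(1-\varepsilon/2)\gamma$. By submodularity and Lemma 4, a greedy step from a set $S$ increases $h$ by at least $(h^*-h(S))/b-2\xi$. Solving this recurrence over $b$ steps gives
$$h(S^{(p)})\ge\rho_b(h^*-2b\xi)\ge\alpha\gamma+\rho_b\varepsilon\gamma/4\ge\alpha\gamma+2\xi,$$
where we used $2b\xi\le\varepsilon\gamma/4$ and $b\rho_b\ge1$. Hence $p$ is accepted. The returned batch is $(p',\alpha/r)$-safe for some $p'\ge p$, so it is also $(p,\alpha/r)$-safe. This proves that it is $\alpha$-cautious.

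*Time complexity.* We have $\mathrm e^\gamma\le\mathrm e\,\delta^{-1/r}$ and $\bar\gamma\ge1/r$, so $\theta=\tilde O(\delta^{-1/r}rb^3/\varepsilon^2)$. Each sample takes $O(m+n)$ time. Step 3 can be carried out by ordinary greedy maximum coverage in $O(\theta n+bn)$ time. Summing over the $L$ levels gives the general bound.

For $b=1$, stop sampling as soon as some node lies in at least $\theta(1-\mathrm e^{-\gamma})$ samples. That node has $\hat h=\gamma$ whatever the remaining samples would be, so it is a valid output of step 3. Each node then occurs in at most $\theta\bar\gamma+1=\tilde O(\delta^{-1/k}/\varepsilon^2)$ generated samples.

If marks are drawn by geometric skipping, a sample $R$ costs $O(1+\sum_{v\in R}(1+\deg^{\rm in}v))$. One level therefore costs $O(\theta+(\theta\bar\gamma+1)(m+n))$. Since $\theta\le k\theta\bar\gamma\le n\theta\bar\gamma$, the stated bound follows. ∎

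### 4.3 SafeGreedy Instantiated with SafeBatch

Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *In the IC model with full-adoption feedback, SafeGreedy with $r'$ batches satisfies*
$$\Pr_{\omega,\Phi}[I\le ct]\le9\,(6\bar\delta/\varepsilon)^\beta$$
*for all $c\in[0,1)$ and $\beta\in(0,1)$ with $(1-c)(1-\beta)\ge\mathrm e^{\rho_b(\varepsilon-1)r'/r}$. For $r'=r$, its total time is $\tilde O(\delta^{-1/r}k^2b(m+n)/\varepsilon^2)$, and $\tilde O(\delta^{-1/k}k(m+n)/\varepsilon^2)$ when $b=1$.*

In particular, the time is polynomial whenever $\delta\ge n^{-O(r)}$.

**Corollary 1.** *Suppose that $\delta^*\le\delta<1/\mathrm e$, and let $c\in[0,1)$. With*
$$r'=\Big\lceil\frac{r}{\rho_b(1-\varepsilon)}\Big(\ln\frac1{1-c}+\ln\ln\frac1\delta\Big)\Big\rceil$$
*batches, SafeGreedy satisfies $\Pr[I\le ct]\le147\,\delta/\varepsilon$.*

*Proof (Corollary 1).* Take $\beta=1-1/\ln(1/\delta)$ in Theorem 3. Then $\delta^\beta=\mathrm e\delta$, and $54\mathrm e<147$. ∎

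For fixed $c$ and $\varepsilon$, this improves the budget factor in (1) from $\ln(1/\delta)$ to $O(\ln\ln(1/\delta))$. Taking $c=1-1/t$ shows that a factor $O(\ln t+\ln\ln(1/\delta))$ suffices to reach the full target except with probability $O(\delta)$.

## 5 Limits of Efficient Policies

**Theorem 4.** *Fix constants $K\ge1$ and $c,\delta\in(0,1)$, and a constant $\delta'\geq 0$ such that either*

*(a) $\delta'<\delta^{\,1-\mathrm e^{-K}}$, or*

*(b) $c>1-\mathrm e^{-K}$ and $\delta'<1$.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time adaptive policy with at most $Kk$ seeds achieves $\Pr[I\le ct]\le\delta'$ on every instance $(G,k,t)$ in which some fixed set $S$ of $k$ seeds has $\Pr[I_G(S)<t]\le\delta$.*

Choosing $\delta$ small in (a) excludes every bound $C\delta^\beta$ with constant $C$ and $\beta>1-\mathrm e^{-K}$. Part (a) also shows that failure probability $C\delta$, with $C>1$, requires
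$$K\ge\ln\ln(1/\delta)-\ln\ln C.$$
So for $b=1$, the coefficient of $\ln\ln(1/\delta)$ in Corollary 1 is optimal up to the factor $1-\varepsilon$.

The reduction needs a lottery, meaning a node that wins a large prize with a prescribed probability. One unreliable edge into a hub will not serve, since a policy could seed the hub. We use a critical branching process, in which no intermediate node is worth much.

**Lemma 5.** *Given a rational $\sigma\in(0,1]$ and an integer $y\ge2$, one can construct, in time polynomial in $y$ and the length of $\sigma$, an IC graph with a root of in-degree zero and a set of terminals such that:*

*(i) if $Z$ is the number of terminals reached from the root, then both $\Pr[Z=0]$ and $\Pr[Z<y]$ equal $\mathrm e^{-\sigma}+O(1/y)$, with an absolute implied constant;*

*(ii) every other node reaches at most one terminal in expectation.*

*Proof (Lemma 5).* Put $d=y^3$, $w=d^4$ and $\mu=\sigma d/2$. Take layers $V_0,\dots,V_d$ of $w$ nodes each, and let $V_d$ be the set of terminals. Join the root to every node of $V_0$ by an edge of probability $\mu/w$. Join every node of $V_i$ to every node of $V_{i+1}$ by an edge of probability $1/w$. The expected number of live paths from any layer node to $V_d$ is 1, which proves (ii).

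Let $Z_i$ count the nodes of $V_i$ reached from the root. Given $Z_i=z$, the variable $Z_{i+1}$ is binomial with parameters $w$ and $1-(1-1/w)^z$. Its mean is within $z^2/(2w)$ of $z$. A binomial with parameters $w$ and $s$ is within total variation distance $ws^2$ of the Poisson law with the same mean. So $Z_{i+1}$ is within distance $2z^2/w$ of $\mathrm{Poisson}(z)$.

Let $Y_0\sim\mathrm{Poisson}(\mu)$ and, given $Y_i$, let $Y_{i+1}\sim\mathrm{Poisson}(Y_i)$. Then $\mathbb E Y_i^2=\mu^2+\mu(i+1)=O(d^2)$ for $i\le d$. The two chains can therefore be coupled to agree except with probability $O(d^3/w)=O(1/y)$.

Define $u_0=1$ and $u_{i+1}=1-\mathrm e^{-u_i}$. Conditioning on one layer at a time gives
$$\mathbb E\,(1-u_j)^{Y_d}=\exp(-\mu u_{d+j}),\qquad\text{with }0^0=1.$$
The difference $1/u_{i+1}-1/u_i$ is at least $1/2$ and equals $1/2+O(u_i)$. Hence $u_i\le2/(i+2)$ and $1/u_i=i/2+O(\ln(i+2))$. It follows that $\mu u_{d+j}=\sigma+O(1/y)$ for $0\le j\le y^2$.

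Taking $j=0$ gives $\Pr[Y_d=0]=\mathrm e^{-\sigma}+O(1/y)$. Taking $j=y^2$ gives
$$\Pr[Y_d=0]\le\Pr[Y_d<y]\le(1-u_j)^{-y}\exp(-\mu u_{d+j})=\mathrm e^{-\sigma}+O(1/y).$$
This proves (i). ∎

*Proof (Theorem 4).* We use the following form of Feige's theorem [12], from [13]. For constants $K\ge1$ and $\nu\in(1-\mathrm e^{-K},1)$, it is NP-hard to distinguish set systems in which $k$ sets cover the universe (YES) from those in which any $\lfloor Kk\rfloor$ sets cover at most a $\nu$ fraction of it (NO).

Let $U$ be the size of the universe. We may assume that every element lies in some set. By duplicating elements, we may also assume that $U\ge k$ and that $U$ is large. Below, $o(1)$ refers to $U\to\infty$.

*Part (a).* Choose $\nu$ and a rational $\Lambda>\ln(1/\delta)$ such that $\mathrm e^{-\nu\Lambda}>\delta'$. For each element, create a separate copy of the graph of Lemma 5 with $\sigma=\Lambda/U$ and $y=U^2$. For each set, create a node with probability-one edges to the roots of its elements. Let $M$ be the number of nodes created so far. Attach $M$ private leaves to each terminal by probability-one edges, and put $t=My$.

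In a YES instance, the $k$ covering sets activate all roots. They miss the target only if every copy has $Z<y$. This has probability $\mathrm e^{-\Lambda}+o(1)\le\delta$.

Consider a NO instance and any policy, which we may take to select one seed at a time. Call set nodes and roots *upper* nodes. Only upper seeds activate roots. A seeded root lies in some set, so at most $\nu U$ roots are ever activated.

Put $s=\Pr[Z=0]$. The number $j$ of new roots that an upper seed activates is determined when it is selected. The copies are disjoint, and deleting nodes only shrinks cascades. So this seed activates no new terminal with conditional probability at least $s^j$. Let $N_i$ count the active roots after $i$ seeds, and let $B_i$ be the event that no upper seed has yet activated a terminal. Then $\mathbf 1_{B_i}s^{-N_i}$ is a submartingale starting at 1. Consequently, no upper seed ever activates a terminal with probability at least
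$$s^{\nu U}\ge\mathrm e^{-\nu\Lambda}-o(1).$$

By Lemma 5(ii), the other seeds activate at most $Kk\le KU$ terminals in expectation. By Markov's inequality, they activate more than $cy/2$ terminals with probability $o(1)$. Thus, with probability at least $\mathrm e^{-\nu\Lambda}-o(1)$,
$$I\le M+Kk+Mcy/2\le ct.$$

A policy as in the statement has $\Pr[I\le ct]\le\delta'$ on YES instances. On NO instances this probability exceeds $\delta'$ by a constant. Simulating the policy on a constant number of sampled realizations distinguishes the two cases with bounded error.

*Part (b).* Choose $\nu<c$. Replace each lottery by a single node that is both its root and its only terminal, and put $t=MU$. In a YES instance the cover reaches $t$ surely. In a NO instance every run has $I\le M+Kk+\nu UM\le ct$. Simulation again distinguishes the cases. ∎

The same lotteries defeat the two greedy rules of Section 2.3.

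**Proposition 1.** *Let $b=1$, $k\ge2$ and $c,\eta\in(0,1)$. For each rule below, there is an instance in which $k$ fixed seeds reach $t$ nodes surely, but:*

*(a) exact greedy on the expected spread has $\Pr[I\le ct]\ge1-\eta$;*

*(b) exact greedy on the expected truncated spread has $\Pr[I\le ct]\ge\mathrm e^{-2}-\eta$.*

*Proof (Proposition 1).* Take $k$ disjoint copies of the graph of Lemma 5, with $M$ nodes in total, and attach $M$ leaves to each terminal. Add $k$ disjoint out-stars of $\sigma yM/2$ nodes each. All new edges have probability one, and $y$ is large and makes the star size an integer. The star centers reach $t=k\sigma yM/2$ nodes surely.

An untouched root reaches at least $yM$ nodes with probability $1-\mathrm e^{-\sigma}-O(1/y)>0.6\,\sigma$. Every other node outside the stars has expected spread at most $2M$. So greedy on the expected spread selects the $k$ roots. With probability $\mathrm e^{-k\sigma}-O(k/y)$ none of them reaches a terminal, and then $I\le M\le ct$. Choosing $\sigma$ small proves (a).

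For (b), take $\sigma=2/k$, so that $t=yM$. Until a terminal is reached, the deficit is at least $t-M$. An untouched root then has expected truncated gain at least $0.6\,\sigma(t-M)$, which exceeds the size $\sigma t/2$ of a star. So greedy again selects roots, and all of them fail with probability $\mathrm e^{-2}-O(k/y)$. ∎

## 6 Related Work

### 6.1 Non-Adaptive Influence Maximization under Risk

Zhang et al. [14] introduced seed minimization with a probabilistic coverage guarantee, the non-adaptive counterpart of Corollary 1. Their algorithm meets the required probability, using a logarithmic factor more seeds plus an additive term governed by the variance of the spread. Corollary 1 needs no concentration assumption and competes with adaptive policies, but it uses feedback and loses a constant factor in the failure probability.

Maehara [15] showed that the conditional value at risk of a general stochastic submodular function admits no efficient multiplicative approximation unless $\mathrm P=\mathrm{NP}$. Ohsaka and Yoshida [16] obtained additive guarantees for portfolios of seed sets.

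### 6.2 Adaptive Influence Maximization

The closest work is that of Huang et al. [3], from which we take the batch model and the separation between $\omega$ and $\Phi$. Lemma 1 is an exponential-moment version of the policy concatenation argument of Golovin and Krause [2]. Later results on the number of rounds [17] and on adaptivity gaps [18] concern expected values. The latter work also draws on percolation inequalities.

Tang [19] studies adaptive maximization in the worst realization. In the IC model, this is the realization in which every uncertain edge fails. Al-Thani, Cui and Nagarajan [20] approximate every moment of the cost of covering an adaptive submodular function. We instead fix the budget and bound the lower tail of the utility.

Ranking random payoffs by the largest risk aversion at which they meet a target is an established idea in decision theory [6, 21]. To our knowledge, its use as an adaptive greedy rule with a moving quota, the potential $D^{1-\kappa}$, and the tradeoff (3) are new.

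## 7 Conclusion and Future Work

We have shown that adaptive IM in the IC model admits guarantees on the realized spread. Given a target, one greedy policy attains every pair $(c,\beta)$ on the curve $(1-c)(1-\beta)=\mathrm e^{\rho_b(\varepsilon-1)}$. For $b=1$, both endpoints and the budget factor $\ln\ln(1/\delta)$ are optimal, up to $\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The results are theoretical. We have not optimized the constants or evaluated the algorithm experimentally.

Two questions remain open. First, Theorem 4 limits $c$ and $\beta$ only separately, so a policy that looks ahead might improve on the interior of the curve. Second, we do not know whether the factor $\delta^{-1/r}$ in the running time can be replaced by a polynomial in $\ln(1/\delta)$.
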